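# A short proof of convergence of the trigonometric series algorithm for Hammerstein systems

Claude

*Autonomous unpublished manuscript*

The trigonometric series estimate of the non-linearity in a discrete Hammerstein system is considered. The linear subsystem is stable and has unit first Markov parameter. The non-linearity is odd and bounded. The inputs are independent, with a common even density on $[-\pi,\pi]$ belonging to $L_p$, $p>1$. The noise is stationary, independent of the input, and has finite variance. By a theorem of Greblicki, the estimate with $N$ terms and $n$ observations converges in probability at almost every point where the density is positive, provided that $N\to\infty$ and $N/n\to0$. A simpler proof is given. The variance is bounded without computing any covariances. The almost everywhere convergence of Fourier series in $L_p$, which governs the bias, is proved rather than quoted.

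## 1. Introduction

A Hammerstein system passes its input through a memoryless non-linearity and then through linear dynamics. Greblicki and Pawlak (1986) recovered the non-linearity by kernel regression. Greblicki (1989) used orthogonal series instead, and his Theorem 1 establishes almost everywhere consistency of the trigonometric algorithm. For the later theory, see Greblicki and Pawlak (2008).

His proof has two parts. The variance is handled with a matrix formula for the covariances of the observations and with convergence theorems for the Dirichlet and Fejér kernels. The bias is handled by quoting the theorem of Carleson (1966) and Hunt (1968). That quotation carries most of the difficulty, and we show in § 4 that the consistency theorem implies it for even functions. We therefore prove both parts, and simplify each.

For the variance, we observe that the summands of the estimate are uncorrelated, so the covariance formula is unnecessary. Conditioning on the past in this way is familiar in smoothing of dependent data (Wu and Mielniczuk 2002). Kulik and Raimondo (2009) use the related fact that dependence drops out against basis functions of zero mean.

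For the bias, the classical alternatives to Carleson's proof are those of Fefferman (1973) and Lacey and Thiele (2000). The shortest proof known to us is that of Fragkos and Krause (2026). We take from them the selection of frequencies and the division of scales into blocks; Lemmas A.2 and A.3 are adaptations of their arguments. Their main step, Proposition 1, uses two grids, a recursive stopping time, three auxiliary lemmas, a weighted Fefferman–Stein inequality, and $L_2$ and BMO bounds for maximal singular integrals. We replace that step by Lemma A.1, which rests on one telescoping sum for a convex function. This is possible because we first pass to a martingale, by the grid averaging of Petermichl (2000).

The convex function is that of Huber (1964), used as in Tanaka's formula for local time. The iteration ending Lemma A.1 is that of John and Nirenberg (1961). Triadic martingale models of singular integrals appear in Janson (1977).

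Apart from elementary measure theory and the density of trigonometric polynomials in $L_p$, we quote only the maximal inequalities of Kolmogorov and of Hardy and Littlewood. They are stated in the Appendix.

## 2. The identified system

The system is the stationary solution of
$$X_{n+1}=AX_n+b\,m(U_n),\qquad Y_n=c^TX_n+Z_n,$$
where the eigenvalues of $A$ lie inside the unit circle. As in Greblicki (1989), we normalize $c^Tb=1$.

The input is white, i.e. the $U_n$ are independent and identically distributed. Their density $f$ is even and vanishes outside $[-\pi,\pi]$. The characteristic $m$ is an odd, bounded Borel function. The noise $\{Z_n\}$ is stationary, has zero mean and finite variance, and is independent of $\{U_n\}$.

Since $X_n=\sum_{j\ge0}A^jb\,m(U_{n-1-j})$, we have
$$Y_{n+1}=m(U_n)+D_n,\qquad D_n=c^TAX_n+Z_{n+1}.\tag{1}$$
Here $ED_n^2<\infty$, and $D_n$ depends only on the noise and on inputs earlier than $U_n$.

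## 3. The trigonometric series algorithm

Put $g=mf$. Let $N=N(n)$ be positive integers such that
$$N(n)\to\infty,\qquad N(n)/n\to0.\tag{2}$$
For fixed $u\in[-\pi,\pi]$, write
$$w(v)=\frac1\pi\sum_{k=1}^N\sin ku\sin kv,\qquad z(v)=\frac1{2\pi}+\frac1\pi\sum_{k=1}^N\cos ku\cos kv .$$
The algorithm is $\hat m(u)=\hat g(u)/\hat f(u)$, where
$$\hat g(u)=\frac1n\sum_{i=1}^nY_{i+1}w(U_i),\qquad \hat f(u)=\frac1n\sum_{i=1}^nz(U_i),$$
and $\hat m(u)=0$ if $\hat f(u)=0$. This is estimate (4) of Greblicki (1989), with its misprinted cosine coefficients read as $(n\pi)^{-1}\sum_{i=1}^n\cos kU_i$.

Denote the Dirichlet kernel and the Fourier partial sums by
$$K_N(t)=\frac1{2\pi}\sum_{|k|\le N}e^{\mathrm ikt}=\frac{\sin(N+\frac12)t}{2\pi\sin(t/2)},\qquad S_N\varphi(u)=\int_{-\pi}^{\pi}K_N(u-v)\varphi(v)\,dv.$$
Then $w(v)+z(v)=K_N(u-v)$. As $w$ and $m$ are odd, while $z$ and $f$ are even,
$$Ew(U_0)=E\{w(U_0)z(U_0)\}=0,\quad Ez(U_0)=S_Nf(u),\quad E\{m(U_0)w(U_0)\}=S_Ng(u).\tag{3}$$

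## 4. Convergence of the algorithm

Let $\mathcal F_i$ be generated by the whole noise process and by $U_j$, $j<i$. Then $D_i$ is $\mathcal F_i$-measurable and $U_i$ is independent of $\mathcal F_i$. By (1) and (3),
$$E\{Y_{i+1}w(U_i)\mid\mathcal F_i\}=S_Ng(u)+D_i\,Ew(U_0)=S_Ng(u).$$
All earlier summands of $\hat g(u)$ are $\mathcal F_i$-measurable, so the summands are uncorrelated. Those of $\hat f(u)$ are independent. Hence
$$\operatorname{var}\hat g(u)\le\frac2n\,(\sup m^2+ED_0^2)\,Ew^2(U_0),\qquad \operatorname{var}\hat f(u)\le\frac1n\,Ez^2(U_0).$$

By (3), $Ew^2(U_0)+Ez^2(U_0)=EK_N^2(u-U_0)$. Moreover, $2\pi K_N^2=\sum_{j=0}^{2N}K_j$, since for $|k|\le2N$ the coefficient of $e^{\mathrm ikt}$ on either side is $(2N+1-|k|)/2\pi$. Therefore
$$E\big(\hat g(u)-S_Ng(u)\big)^2+E\big(\hat f(u)-S_Nf(u)\big)^2\le\frac\gamma n\sum_{j=0}^{2N}S_jf(u),\tag{4}$$
with $\gamma$ independent of $n$ and $u$.

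Suppose now that
$$S_jf(u)\to f(u)>0\quad\text{and}\quad S_jg(u)\to g(u)\qquad\text{as }j\to\infty.\tag{5}$$
The right-hand side of (4) is then $O(N/n)$. By (2), $\hat g(u)\to g(u)$ and $\hat f(u)\to f(u)$ in mean square, so $\hat m(u)\to m(u)$ in probability.

If $f\in L_p$, $p>1$, then $g\in L_p$ as well. Theorem A.1, proved in the Appendix, then gives (5) at almost every $u$ with $f(u)>0$. This proves Greblicki's theorem.

**Theorem 1.** *In the system of § 2, let $f\in L_p$ for some $p>1$, and let (2) hold. Then $\hat m(u)\to m(u)$ in probability for almost every $u\in[-\pi,\pi]$ with $f(u)>0$.*

The Fourier analysis cannot be bypassed. Take an even density $f\in L_p$ bounded away from zero on $[-\pi,\pi]$, and put $m(u)=\sin u/f(u)$ and $N=\lfloor n^{1/3}\rfloor$. Since $|S_jf|\le(2j+1)/2\pi$, the bound in (4) tends to zero. Since $S_Ng(u)=\sin u$, the conclusion of Theorem 1 forces $S_Nf\to f$ almost everywhere. Every even function in $L_p$ is a linear combination of such densities.

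## 5. Final remarks

Consistency holds at every point satisfying (5), whether or not $f\in L_p$. The noise need not be white, and the dynamics enter only through (1).

The Hermite algorithm, the integrated error and the rates discussed by Greblicki (1989) are not treated here. Nor do we claim the weak-type constant $O(p+p')$, $p'=p/(p-1)$, obtained by Fragkos and Krause (2026), which Theorem 1 does not need.

## Appendix

**Theorem A.1** (Carleson, Hunt). *If $\varphi$ is $2\pi$-periodic and belongs to $L_p[-\pi,\pi]$, $p>1$, then $S_N\varphi\to\varphi$ almost everywhere.*

We may assume $p<\infty$. Constants $C$ are absolute, and constants $C_p$ depend only on $p$. We use two textbook inequalities, valid for $t>0$.

* *Kolmogorov* (see Doob 1953). A square integrable martingale $M_0=0,M_1,\dots,M_J$ satisfies $P\{\max_j|M_j|>t\}\le E|M_J|^2/t^2$.
* *Hardy and Littlewood* (1930). If $\psi$ is integrable on the line, the union of the intervals on which the mean of $|\psi|$ exceeds $t$ has measure at most $C\|\psi\|_1/t$.

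Write $|I|$ for the length of $I$ and $\langle\psi\rangle_I$ for the mean of $\psi$ over $I$. Put $\varphi_\xi(y)=\varphi(y)e^{\mathrm i\xi y}$ for real $\xi$. Let $G=G(\varphi)$ be the set of $x\in[-\pi,\pi]$ such that $\langle|\varphi|^p\rangle_I\le1/3$ for every interval $I\ni x$ with $|I|\le2\pi$.

Fix an integer $J\ge1$ and a half-open interval $R$ with $|R|\le3$. Cut $R$ repeatedly into thirds, and call the intervals of generations $0,\dots,J-1$ *cells*. For a cell $I$ with thirds $I^1,I^2,I^3$, from left to right, define
$$T_I\psi=\big(\langle\psi\rangle_{I^3}-\langle\psi\rangle_{I^1}\big)\big(2\cdot1_{I^2}-1_{I^1}-1_{I^3}\big),\qquad s_I(\xi)=\max_\nu|\langle\varphi_\xi\rangle_{I^\nu}| .$$
The function $T_I\psi$ has mean zero and is constant on each third. Also $|T_I\varphi_\xi|\le4s_I(\xi)$.

Call a cell $I$ *good* if $\langle|\varphi|^p\rangle_I\le1/3$. The means of $|\varphi|^p$, and hence of $|\varphi|$, over a good cell and over its thirds are at most 1.

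The first lemma says that, at one frequency, small terms have a small sum, however many scales are involved.

**Lemma A.1.** *Let $Q$ be a cell, $\omega$ a real number, and $0<\delta\le1/2$. Let $\mathcal L$ consist of the good cells $I\subset Q$ with $s_I(\omega)\le3\delta$. For $0\le j\le J$, let $M_j$ be the sum of $T_I\varphi_\omega$ over the cells $I\in\mathcal L$ of generation less than $j$. Then $M^*=\max_j|M_j|$ satisfies*
$$\int_Q2^{M^*/(30\sqrt\delta)}\le4|Q|.$$

*Proof.* For complex $\zeta$, put $\Phi(\zeta)=|\zeta|^2$ if $|\zeta|\le3\delta$, and $\Phi(\zeta)=6\delta|\zeta|-9\delta^2$ otherwise. This function is convex, and $0\le\Phi(\zeta)\le6\delta|\zeta|$.

Write $\mu_I=\langle\varphi_\omega\rangle_I$. By convexity, every cell satisfies
$$\Delta_I:=\sum_\nu|I^\nu|\,\Phi(\mu_{I^\nu})-|I|\,\Phi(\mu_I)\ge0 .$$
If $I\in\mathcal L$, all four means lie in the disc where $\Phi$ is quadratic. Thus
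$$\Delta_I=\frac{|I|}3\sum_\nu|\mu_{I^\nu}-\mu_I|^2\ge\frac{|I|}6|\mu_{I^3}-\mu_{I^1}|^2=\frac1{12}\|T_I\varphi_\omega\|_2^2 .$$
The sum of $\Delta_I$ over all cells inside a cell $H$ telescopes. It is therefore at most $6\delta\int_H|\varphi|$, which is at most $6\delta|H|$ if $H$ is good. Apply this to the maximal members of $\mathcal L$ inside an arbitrary interval $H$, which are good and disjoint. We get
$$\sum_{I\in\mathcal L,\ I\subset H}\|T_I\varphi_\omega\|_2^2\le72\delta|H|.\tag{A.1}$$

Now $M_j$ is a martingale for the successive partitions of $R$, with steps bounded by $12\delta$. For $t\ge0$, split $\{M^*>t\}$ into the disjoint intervals $H$ on which $|M_j|$ first exceeds $t$, where $H$ is of generation $j$. At that moment $|M_j|\le t+12\sqrt\delta$ on $H$. By (A.1), orthogonality and Kolmogorov's inequality, the martingale later moves by more than $18\sqrt\delta$ on at most a fraction $72/18^2<1/4$ of $H$. Hence
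$$|\{M^*>t+30\sqrt\delta\}|\le\tfrac14|\{M^*>t\}|.$$
It follows that $|\{M^*>30k\sqrt\delta\}|\le4^{-k}|Q|$ for $k=0,1,\dots$. The integral is thus at most $\sum_{k\ge0}2^{k+1}4^{-k}|Q|=4|Q|$. ∎

The second lemma says that few frequencies account for all the large terms.

**Lemma A.2.** *Let $0<\delta\le1/2$, $\lambda=(2/\delta)^{1/(p-1)}$ and $L=288\lambda^2/\delta^2$. Call a pair $(I,\xi)$ large if $I$ is a good cell and $s_I(\xi)>\delta$. There is a finite family $\mathcal T$ of large pairs such that*

1. *$\sum_{(Q,\omega)\in\mathcal T}|Q|\le L|R|$;*
2. *for every large pair $(I,\xi)$, some $(Q,\omega)\in\mathcal T$ satisfies $I\subset Q$ and $|\xi-\omega|\,|I|\le L$.*

*Proof.* Call a family of large pairs *separated* if $|\xi-\omega|\,|I|>L$ whenever $(I,\xi)$ and $(Q,\omega)$ are distinct members with $I\subset Q$. We first show that every finite, non-empty, separated family has property 1.

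For a cell $H$, let $\sigma(H)$ be the sum of $|I|$ over the members $(I,\xi)$ with $I\subset H$. Choose $H$ maximizing $\sigma(H)/|H|$, and denote the maximum by $\Lambda$.

Let $\tilde\varphi=\varphi\,1_{\{|\varphi|\le\lambda\}}$. On each third of a good cell, the mean of $|\varphi-\tilde\varphi|$ is at most $\lambda^{1-p}=\delta/2$. So for each member $(I,\xi)$ there is a function $\theta$ with $\int\tilde\varphi\,\theta\ge\delta|I|/6$, which equals a unimodular constant times $e^{\mathrm i\xi y}$ on one third of $I$ and vanishes elsewhere.

Members with disjoint cells give orthogonal functions. For distinct members with $I\subset Q$, integrating the exponential over an interval bounds the inner product by $2/|\xi-\omega|\le2|I|/L$. Hence the sum $F$ of the functions $\theta$ over members with cells in $H$ satisfies
$$\|F\|_2^2\le\sigma(H)+\frac4L\sum_{(Q,\omega):\,Q\subset H}\sigma(Q)\le\Big(1+\frac{4\Lambda}L\Big)\sigma(H).$$
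On the other hand, the Schwarz inequality gives
$$\frac\delta6\,\sigma(H)\le\int\tilde\varphi F\le\lambda|H|^{1/2}\|F\|_2 .$$
Together these yield $\Lambda\le(L/8)(1+4\Lambda/L)$. Thus $\Lambda\le L/4$, which proves property 1.

Now go through the generations $0,\dots,J-1$ in order. At each, add large pairs of that generation for as long as the family stays separated. Property 1 bounds the number of members, so the process ends. A large pair is either selected, or is blocked by a selected pair whose cell contains its own. This is property 2. ∎

**Lemma A.3.** *With the sum taken over all cells,*
$$\int_{R\cap G}\ \sup_\xi\Big|\sum_IT_I\varphi_\xi(x)\Big|\,dx\le C_p|R|.$$
*The constant does not depend on $J$, $R$ or $\varphi$.*

*Proof.* For $\delta=2^{-k}$, $k\ge1$, take $L$ and $\mathcal T$ from Lemma A.2. Let $V_\delta$ be the maximum of the functions $M^*$ of Lemma A.1 over $(Q,\omega)\in\mathcal T$, with $V_\delta=0$ if $\mathcal T$ is empty. Each $M^*$ vanishes outside its $Q$. The two lemmas therefore show that the mean of $2^{V_\delta/(30\sqrt\delta)}$ over $R$ is at most $1+4L$. By Jensen's inequality,
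$$\langle V_\delta\rangle_R\le30\sqrt\delta\,\log_2(1+4L)\le C_p\,k\,2^{-k/2}.\tag{A.2}$$

Fix $x\in R\cap G$ and $\xi$. The cells $I_0\supset\dots\supset I_{J-1}$ containing $x$ are good. The running maximum $\max_{l\le j}s_{I_l}(\xi)$ is non-decreasing in $j$ and at most 1. Indices at which it vanishes contribute nothing to the sum. The others fall into blocks of consecutive indices, the block for $\delta=2^{-k}$ being where the running maximum lies in $(\delta,2\delta]$.

Consider a non-empty block, with first index $j_0$. The pair $(I_{j_0},\xi)$ is large, so choose $(Q,\omega)\in\mathcal T$ for it by Lemma A.2. Put $d=\lceil\log_3(L/\delta)\rceil\le C_pk$. The indices $j<j_0+d$ of the block contribute at most $8d\delta$.

For any remaining index $j$ of the block and any $y\in I_j$,
$$\big|e^{\mathrm i\xi y}-e^{\mathrm i(\xi-\omega)x}e^{\mathrm i\omega y}\big|\le|\xi-\omega|\,|I_j|\le\delta\,3^{j_0+d-j}.$$
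The means of $\varphi_\xi$ and $e^{\mathrm i(\xi-\omega)x}\varphi_\omega$ over each third of $I_j$ differ by no more than the same bound. This has two consequences.

* Replacing $\varphi_\xi$ by $e^{\mathrm i(\xi-\omega)x}\varphi_\omega$ in the remaining terms changes their sum by at most $4\delta\sum_{l\ge0}3^{-l}=6\delta$.
* We have $s_{I_j}(\omega)\le3\delta$, so these cells lie in the family $\mathcal L$ belonging to $(Q,\omega)$. After the replacement, the sum is a unimodular multiple of a difference of two values $M_j(x)$. Its modulus is at most $2V_\delta(x)$.

The block thus contributes at most $(8d+6)\delta+2V_\delta(x)$, a bound independent of $\xi$. Sum over $k$, integrate, and use (A.2). ∎

### Proof of Theorem A.1

*Averaging one term.* Let $\alpha$ take the values $-1,2,-1$, and $\beta$ the values $-1,0,1$, on $[0,1)$, $[1,2)$, $[2,3)$. Both vanish elsewhere. For $I=[a,a+3r)$,
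$$T_I\psi(x)=\alpha\Big(\frac{x-a}r\Big)\int\psi(y)\,\beta\Big(\frac{y-a}r\Big)\frac{dy}r .$$
The mean of this over $a\in(x-3r,x]$ is
$$\int\psi(x+t)\,\rho\Big(\frac tr\Big)\frac{dt}r,\qquad\text{where }\ \rho(\tau)=\frac13\int\alpha(s)\beta(s+\tau)\,ds.\tag{A.3}$$
The function $\rho$ is odd, continuous, linear between integers, and zero outside $[-3,3]$. Its values at $1$ and $2$ are $2/3$ and $-1/3$. Hence $\int_0^\infty\rho=1/3$.

*Averaging the grid.* For $h\in[1/3,1]$ and $a\in[0,3h)$, tile the line by the translates $R$ of $[a,a+3h)$ through multiples of $3h$. Let $B_{J,a,h}(x)$ be the supremum in Lemma A.3 for the tile containing $x$. It is jointly measurable, since $\xi$ may be restricted to the rationals. Put
$$B_J(x)=\int_{1/3}^1\frac1{3h}\int_0^{3h}B_{J,a,h}(x)\,da\,\frac{dh}h .$$
The tiles meeting $[-\pi,\pi]$ have total length at most $2\pi+6$. Lemma A.3 therefore gives $\int_GB_J\le C_p$.

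The cell of generation $j$ containing $x$ has length $3r$, where $r=3^{-j}h$. As $a$ varies, its left endpoint is uniformly distributed on $(x-3r,x]$. As $j$ and $h$ vary, $r$ sweeps out $[3^{-J},1]$, with $dr/r=dh/h$. So (A.3), applied to $\psi=\varphi_\xi$, shows that for every $\xi$
$$\Big|\int\varphi(x+t)e^{\mathrm i\xi t}\kappa_J(t)\,dt\Big|\le B_J(x),\qquad \kappa_J(t)=\int_{3^{-J}}^1\rho\Big(\frac tr\Big)\frac{dr}{r^2}=\frac1t\int_{|t|}^{3^J|t|}\rho .$$
Using both $\xi$ and $-\xi$, we may replace $e^{\mathrm i\xi t}$ by $\sin\xi t$. The functions $\kappa_J(t)\sin\xi t$ vanish outside $[-3,3]$ and are bounded uniformly in $J$. Dominated convergence gives
$$\sup_\xi\Big|\int_{-\pi}^{\pi}\varphi(x+t)\,\kappa(t)\sin\xi t\,dt\Big|\le\liminf_{J\to\infty}B_J(x),\qquad\kappa(t)=\frac1t\int_{|t|}^\infty\rho .$$

*Return to the Dirichlet kernel.* Since $\kappa(t)-1/(3t)$ is bounded, so is $1/(2\pi\sin(t/2))-3\kappa(t)/\pi$ on $[-\pi,\pi]$. Taking $\xi=N+\frac12$, we obtain
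$$\sup_N|S_N\varphi(x)|\le\liminf_{J\to\infty}B_J(x)+C\int_{-\pi}^\pi|\varphi| .$$
If $G$ is non-empty, the last integral is at most $2\pi$. By Fatou's lemma, every periodic $\varphi\in L_p$ thus satisfies
$$\int_{G(\varphi)}\sup_N|S_N\varphi|\le C_p.\tag{A.4}$$

*Convergence.* Let $\Omega=\limsup_N|S_N\varphi-\varphi|$ and $0<\varepsilon<1$. Choose a trigonometric polynomial $P$ such that $\psi=(\varphi-P)/\varepsilon$ satisfies $\int_{-\pi}^\pi|\psi|^p\le\varepsilon$. As $S_NP=P$ for large $N$,
$$\Omega\le\varepsilon\big(\sup_N|S_N\psi|+|\psi|\big).$$
Hence (A.4), applied to $\psi$, gives $\int_{G(\psi)}\Omega\le C_p\varepsilon$. The Hardy–Littlewood inequality, applied to $|\psi|^p1_{[-3\pi,3\pi]}$, shows that $[-\pi,\pi]\setminus G(\psi)$ has measure at most $C\varepsilon$. Consequently $\int_{-\pi}^\pi\min(1,\Omega)\le C_p\varepsilon$. Since $\varepsilon$ is arbitrary, $\Omega=0$ almost everywhere. ∎
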